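# A Short Proof of the Error Reduction Theorem for Local Region Density Estimation

Claude

*Autonomous unpublished manuscript*

The Local Region (LR) kernel density estimator of Boedihardjo, Lu, and Wang cuts the line into a fixed number of intervals and gives each its own bandwidth. Their main theorem says exactly when, under Scott's Rule, their expression for its Asymptotic Mean Integrated Squared Error (AMISE) is smaller than the AMISE of the standard estimator. In this article, we prove that equivalence from one short lemma in place of the original four. The density is assumed to have a square-integrable second derivative, and the kernel to be nonnegative, square-integrable, and of second order.

The lemma also shows that their expression is the leading error term when bandwidths are assigned without regard to the sample values. If the theorem is instead read as a claim about the leading error term of the LR estimator itself, it is false in both directions. We give counterexamples, and a corrected criterion for fixed regions at whose endpoints the density vanishes smoothly. Finally, for nonrandom bandwidths satisfying Parzen's conditions, one inequality yields global consistency for square-integrable densities and arbitrary data-dependent regions.

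Additional Key Words and Phrases: Local regions, kernel density estimation, Scott's Rule, AMISE

## 1. INTRODUCTION

Outlier detection, clustering, and change detection on data streams often begin with an estimate of a probability density. Given independent samples $z_1,\dots,z_n$ from a density $f$, the standard Kernel Density Estimator (KDE) is

$$\hat f_{KDE}(x)=\frac1n\sum_{i=1}^nK_h(x-z_i),\qquad K_h(t)=\frac1hK\Big(\frac th\Big).\tag{1}$$

One bandwidth $h$ seldom suits every part of a multimodal density. Boedihardjo, Lu, and Wang [2014], hereafter BLW, therefore use one bandwidth for each of several intervals. Their analysis contains two consistency theorems and culminates in their Theorem 4.3, a necessary and sufficient condition for a reduction in AMISE. We take this as their main theorem, and we keep their theorem numbers.

This article makes the following contributions:

1. *A short proof of the main theorem.* Lemma 4.2 derives the AMISE expression of BLW directly in $L^2$, and Theorem 4.3 follows by one substitution. Both directions are proved, for any number of regions and with the original constant. As in the original proof, "AMISE of the LR-based KDE" means the right side of their Equation (12).
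2. *The limits of the theorem.* We do not prove the reading in which AMISE means the true leading error of the LR-based KDE, because that reading is false (Proposition 5.2). Proposition 5.1 replaces it when the regions are fixed and $f$ vanishes smoothly at their endpoints.
3. *Short consistency proofs.* For nonrandom bandwidths satisfying Parzen's conditions, global consistency holds whenever $f\in L^2$, however the regions are chosen. Pointwise consistency holds at continuity points of a bounded $f$, under a condition on the region endpoints that cannot simply be dropped.

Section 2 fixes notation, and Section 3 discusses earlier work. Section 4 proves the three theorems, of which the main one uses only Lemma 4.2. Section 5 gives the corrected criterion and the counterexamples, and Section 6 concludes.

## 2. BACKGROUND

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. The pointwise and global errors of an estimator are

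$$\mathrm{MSE}(x)=E(\hat f(x)-f(x))^2,\qquad \mathrm{MISE}=E\|\hat f-f\|^2.$$

Let $H^2$ be the space of $g\in L^2$ that have a locally absolutely continuous derivative and $g''\in L^2$. A density in $H^2$ has $\|g''\|>0$, since no density on $\mathbb R$ is affine.

Scott's Rule assigns to $m$ samples with standard deviation $\sigma$ the bandwidth

$$h=C\sigma m^{-1/5},\tag{2}$$

where $C>0$ depends on the kernel [Scott 1992]. As in BLW, an AMISE is derived for nonrandom bandwidths, and the values (2) are then substituted into it.

We use two standard facts. The first is Minkowski's inequality $\|\int g_t\,dt\|\le\int\|g_t\|\,dt$, which gives $\|G*g\|\le\|g\|\int|G|$. The second is continuity of translation: if $g\in L^2$, then $\|g(\cdot-a)-g\|\to0$ as $a\to0$.

## 3. RELATED WORK

### 3.1. Estimators with Several Bandwidths

Marchette et al. [1996] introduced the filtered KDE, in which filter functions divide the data among a few bandwidths, and proved its consistency. Definition 4.2 below is a variant of their construction, and the idea of expanding the error component by component should be credited to them. Sain and Scott [1996] obtained a closed form for the MISE of a binned adaptive estimator. Breunig [2005] studied KDEs for stratified samples, and Chia and Nakano [2008] smoothed the clusters of a sample separately.

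### 3.2. Error Analysis

The bias and variance analysis of (1) goes back to Rosenblatt [1956] and Parzen [1962]. Combining the integral Taylor remainder with Minkowski's inequality and continuity of translation is a textbook method [Tsybakov 2009], used recently by Kabgani and Lotfian [2026]. We claim no novelty for it.

The only earlier proof of the error reduction theorem known to us is that of BLW. It passes through four lemmas, on bias, variance, MSE, and AMISE. Our final substitution is in substance theirs, but the route to it differs in two respects:

(1) **No pointwise expansions are needed.** The squared norm of a kernel does not depend on its center, so the variance needs no Taylor expansion. The bias is a single limit in $L^2$, so no pointwise remainders have to be integrated.

(2) **One calculation covers all cases.** It treats any number of regions, the standard KDE, and the corrected criterion at once. It also gives asymptotic equalities where BLW state upper bounds.

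## 4. LOCAL REGION PROPERTIES

The number of regions $k$ is fixed throughout.

*Definition 4.1 (LR-based KDE).* Let intervals $I_1,\dots,I_k$ partition $\mathbb R$. They may depend on $n$ and, measurably, on the sample. Put $J_i=j$ when $z_i\in I_j$. The LR-based KDE is

$$\hat f(x)=\frac1n\sum_{i=1}^nK_{h_{J_i}}(x-z_i).\tag{3}$$

The regions are *fixed* if they depend on neither $n$ nor the sample.

*Assumptions on the kernel.* The kernel $K$ is a probability density with

$$\int tK(t)\,dt=0,\qquad \mu=\int t^2K(t)\,dt<\infty,\qquad R=\|K\|^2<\infty.$$

BLW use the last condition implicitly, since $R$ appears in their formulas.

*Assumptions on the bandwidths.* In limit statements about MSE and MISE, the $h_j$ are positive and nonrandom, as in the proofs of BLW. They satisfy Parzen's conditions $h_j\to0$ and $nh_j\to\infty$. We write $\bar h=\max_jh_j$.

### 4.1. Point-Wise Accuracy

Consistency follows by comparing (3) with standard KDEs. Put $\delta=\bar h^{1/2}$, and let $B$ be the set of points at distance less than $\delta$ from a region endpoint. Define

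$$F_j(x)=\frac1n\sum_iK_{h_j}(x-z_i),\qquad T_j(x)=\frac1n\sum_{i:\,|x-z_i|\ge\delta}K_{h_j}(x-z_i).$$

Neither function involves the regions. The truncated kernel in $T_j$ has mass $\tau_j=\int_{|t|\ge\delta/h_j}K$, which tends to $0$.

**LEMMA 4.1 (COMPARISON WITH STANDARD KDES).** *For every sample and every choice of regions,*

$$|\hat f-f|\le\sum_j\big(|F_j-f|+T_j\big)+kf\,1_B.\tag{4}$$

PROOF. On $B$, use $0\le\hat f\le\sum_jF_j\le\sum_j|F_j-f|+kf$. If $x\in I_m\setminus B$, then every sample with $|x-z_i|<\delta$ has bandwidth $h_m$. Hence $-T_m(x)\le\hat f(x)-F_m(x)\le\sum_jT_j(x)$. □

**THEOREM 4.1 (MSE CONSISTENCY).** *Let $f$ be bounded, and continuous at $x$. If $P(x\in B)\to0$, or if the regions are fixed, then the LR-based KDE has $\mathrm{MSE}(x)\to0$.*

PROOF. The variances of $F_j(x)$ and $T_j(x)$ are at most $\|f\|_\infty R/(nh_j)$. Also $ET_j(x)\le\tau_j\|f\|_\infty$, and $EF_j(x)=\int K(t)f(x-h_jt)\,dt\to f(x)$ by dominated convergence. If $P(x\in B)\to0$, every term on the right of (4) therefore tends to $0$ in mean square at $x$.

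For fixed regions, the summands of (3) are independent, so $\operatorname{Var}\hat f(x)\le\|f\|_\infty\sum_jR/(nh_j)\to0$. Moreover,

$$E\hat f(x)=\int K(t)\sum_j(f1_{I_j})(x-h_jt)\,dt.$$

For each $t\ne0$, the points $x-h_jt$ eventually all lie in one region, so the sum tends to $f(x)$. Dominated convergence gives $E\hat f(x)\to f(x)$. □

BLW state no condition on the endpoints, but one is needed. Let $f$ be standard normal and $K=\frac121_{[-1,1]}$. Use $h_1=n^{-1/5}$ on $(-\infty,h_1]$ and $h_2=2h_1$ on $(h_1,\infty)$. Then

$$E\hat f(0)=\frac{P(|z_1|\le h_1)}{2h_1}+\frac{P(h_1<z_1\le2h_1)}{4h_1}\longrightarrow\frac54f(0).$$

### 4.2. Global Accuracy

The set $B$ is small wherever it lies, so the global result needs no condition on the endpoints.

**THEOREM 4.2 (MISE CONSISTENCY).** *If $f\in L^2$, then the LR-based KDE has $\mathrm{MISE}\to0$, however its $k$ regions are chosen.*

PROOF. The integrated variances of $F_j$ and $T_j$ are at most $R/(nh_j)$. Their means satisfy

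$$\|ET_j\|\le\tau_j\|f\|\to0,\qquad \|EF_j-f\|\le\int K(t)\,\|f(\cdot-h_jt)-f\|\,dt\to0.$$

Finally, $\|f1_B\|^2\le\sup_{|S|\le2k\delta}\int_Sf^2\to0$, where $|S|$ is Lebesgue measure. Now apply (4). □

To find the leading error term, we allow other ways of assigning the bandwidths.

*Definition 4.2 (Labeled KDE).* Let $(z_i,J_i)$, $1\le i\le n$, be independent pairs, where each $z_i$ has density $f$ and $J_i\in\{1,\dots,k\}$. Define $\hat f$ by (3). Its *components* $f_j$ and *weights* $p_j$ are given by

$$\int_Sf_j=\frac1n\sum_iP(z_i\in S,\ J_i=j),\qquad p_j=\int f_j.$$

Thus $\sum_jf_j=f$. Two labelings matter here:

- *Pooled labels* are chosen in advance, with $n_j$ of them equal to $j$. Then $p_j=n_j/n$ and $f_j=p_jf$. BLW pass to this model when their bias and variance lemmas replace the distribution of a sample from region $j$ by $f$.
- *Regional labels* come from fixed regions, as in Definition 4.1. Then $f_j=f1_{I_j}$.

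**LEMMA 4.2 (AMISE OF A LABELED KDE).** *Suppose that $f_j=p_jg_j$, where the densities $g_j\in H^2$ do not depend on $n$. Put $s=\sum_jp_jh_j^2$. Then $\mathrm{MISE}=A+o(s^2)+O(1/n)$, where*

$$A=\frac{\mu^2}4\Big\|\sum_jh_j^2f_j''\Big\|^2+\frac Rn\sum_j\frac{p_j}{h_j}.\tag{5}$$

PROOF. The functions $Y_i=K_{h_{J_i}}(\cdot-z_i)$ are independent. They satisfy $\|Y_i\|^2=R/h_{J_i}$ and $\|EY_i\|\le\|\sum_jK_{h_j}*f\|\le k\|f\|$. Hence the integrated variance of $\hat f$ is

$$\frac1{n^2}\sum_i\big(E\|Y_i\|^2-\|EY_i\|^2\big)=\frac Rn\sum_j\frac{p_j}{h_j}+O(1/n).$$

For $g\in H^2$, Taylor's formula and $\int tK(t)\,dt=0$ give

$$\frac{K_h*g-g}{h^2}-\frac\mu2g''=\int\!\!\int_0^1t^2K(t)(1-u)\big[g''(\cdot-uht)-g''\big]\,du\,dt.$$

The bracket has norm at most $2\|g''\|$, and its norm tends to $0$ with $h$. By Minkowski's inequality and dominated convergence, the right side tends to $0$ in $L^2$. The bias is therefore

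$$E\hat f-f=\sum_jp_j(K_{h_j}*g_j-g_j)=\frac\mu2\sum_jh_j^2f_j''+o(s)\quad\text{in }L^2,$$

where the main term has norm $O(s)$. Add the squared norm of the bias to the integrated variance. □

For pooled labels and $f\in H^2$, Equation (5) reads

$$A_{pool}=\frac{\mu^2}4\Big(\sum_j\frac{n_jh_j^2}n\Big)^2\|f''\|^2+R\sum_j\frac{n_j}{n^2h_j}.\tag{6}$$

This is exactly the expression in Equation (12) of BLW. Both remainders are $o(A_{pool})$, because the first term of (6) is a fixed positive multiple of $s^2$ and the second is at least $R/(n\bar h)$. The case $k=1$ is the AMISE of the standard KDE, which we denote by $A_{KDE}$.

### 4.3. Error Reduction over the Standard KDE

We can now prove the main theorem. In the notation of BLW, $n=|D|$ and $n_j=|l_j|$, and condition (7) is their condition (17).

**THEOREM 4.3 (AMISE REDUCTION).** *Let $f\in H^2$. Suppose that the sample has standard deviation $\sigma_D>0$, and that region $j$ contains $n_j>0$ samples with standard deviation $\sigma_j>0$. Evaluate $A_{KDE}$ at $h=C\sigma_Dn^{-1/5}$ and the expression (6) at $h_j=C\sigma_jn_j^{-1/5}$. Put $\alpha=4R/(C^5\mu^2)$. Then $A_{KDE}>A_{pool}$ if and only if*

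$$\Big(n^{6/5}\sigma_D^4-\Big(\sum_jn_j^{3/5}\sigma_j^2\Big)^2\Big)\|f''\|^2>\alpha\Big(\sum_j\frac{n_j^{6/5}}{\sigma_j}-\frac{n^{6/5}}{\sigma_D}\Big).\tag{7}$$

PROOF. Substitution in (6) gives

$$\frac{4n^2}{C^4\mu^2}A_{pool}=\Big(\sum_jn_j^{3/5}\sigma_j^2\Big)^2\|f''\|^2+\alpha\sum_j\frac{n_j^{6/5}}{\sigma_j}.$$

By the case $k=1$, the same positive multiple of $A_{KDE}$ equals $n^{6/5}\sigma_D^4\|f''\|^2+\alpha n^{6/5}/\sigma_D$. Subtract. □

## 5. SCOPE OF THE CRITERION

The LR-based KDE has regional labels, while (6) describes pooled labels. This section shows that the difference affects the leading error term.

### 5.1. The Criterion for Regional Labels

**PROPOSITION 5.1 (REGIONAL AMISE REDUCTION).** *Let the regions be fixed, with $p_j>0$ and $f1_{I_j}\in H^2$ for every $j$. Put $\kappa_j=\int_{I_j}(f'')^2$. Then the LR-based KDE satisfies $\mathrm{MISE}/A_{reg}\to1$, where*

$$A_{reg}=\frac{\mu^2}4\sum_jh_j^4\kappa_j+\frac Rn\sum_j\frac{p_j}{h_j}.\tag{8}$$

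*After substituting the bandwidths of Theorem 4.3, and $n_j/n$ for $p_j$, we have $A_{KDE}>A_{reg}$ if and only if*

$$\sum_j\big(n^{6/5}\sigma_D^4-n^2n_j^{-4/5}\sigma_j^4\big)\kappa_j>\alpha\Big(\sum_j\frac{n_j^{6/5}}{\sigma_j}-\frac{n^{6/5}}{\sigma_D}\Big).\tag{9}$$

PROOF. We have $f_j''=f''1_{I_j}$ almost everywhere. These functions are orthogonal, so (5) becomes (8). Every $\kappa_j$ is positive, so $s^2\le\bar h^4=O(A_{reg})$. Also $A_{reg}\ge R/(n\bar h)$. Both remainders in Lemma 4.2 are thus $o(A_{reg})$. After the substitution, $4n^2(A_{KDE}-A_{reg})/(C^4\mu^2)$ equals the left side of (9) minus the right side. □

### 5.2. Counterexamples

Condition (7) uses only the total curvature, whereas (9) depends on which region contains it.

**PROPOSITION 5.2 (FAILURE OF BOTH IMPLICATIONS).** *Fix $K$, $C$, and the regions $I_1=(0,\infty)$ and $I_2=(-\infty,0]$. Each statement below holds, almost surely for all large $n$, for some smooth density satisfying the hypotheses of Proposition 5.1:*

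*(a) Condition (7) holds, but $A_{reg}>A_{KDE}$.*

*(b) Condition (7) fails, but $A_{reg}<A_{KDE}$.*

PROOF. For $m>0$, let $g_1$ be the lognormal density with mean $m$ and variance $9$. Let $g_2$ be the reflected lognormal density with mean $-m$ and variance $1$. Extended by zero, both are smooth and lie in $H^2$. The density $f=(g_1+g_2)/2$ has variance $v=5+m^2$.

Either $\kappa_j$ can be made arbitrarily large while these moments and the other curvature stay unchanged. To see this, let $\psi$ be the third derivative of a nonzero smooth function of compact support, so that $\int x^r\psi(x)\,dx=0$ for $r=0,1,2$. Add $\varepsilon\psi((x-x_0)/\varepsilon)$ to $g_j$, where $x_0$ is interior to $I_j$. For small $\varepsilon$, the result is a smooth density on $I_j$ with the same mean and variance. The second derivative of the added term has norm $\varepsilon^{-1/2}\|\psi''\|$, which is unbounded as $\varepsilon\to0$.

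Fix such a density, divide (7) and (9) by $n^{6/5}$, and put $\gamma=2^{2/5}\in(1.3,1.4)$. By the strong law of large numbers, their left sides converge almost surely to

$$\big(v^2-(5\gamma)^2\big)(\kappa_1+\kappa_2)\qquad\text{and}\qquad\big(v^2-(9\gamma)^2\big)\kappa_1+\big(v^2-\gamma^2\big)\kappa_2,$$

respectively. Their common right side converges to a constant that does not depend on $\kappa_1$ or $\kappa_2$.

For (a), take $m=2$, so that $5\gamma<v=9<9\gamma$. As $\kappa_1$ grows, the first limit tends to $+\infty$ and the second to $-\infty$.

For (b), take $m=1$, so that $\gamma<v=6<5\gamma$. As $\kappa_2$ grows, the first limit tends to $-\infty$ and the second to $+\infty$. □

### 5.3. Discussion

The comparisons in Proposition 5.2 also hold for the exact MISE, for large $n$, if Scott's Rule is applied with the population standard deviations and $n_j=n/2$. The bandwidths are then nonrandom, $n^{4/5}A_{KDE}$ and $n^{4/5}A_{reg}$ are distinct constants, and each MISE is asymptotic to its AMISE.

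In case (a) we have $A_{reg}>A_{KDE}>A_{pool}$. Hence (6) is not in general an upper bound on the leading error of the LR-based KDE either.

The examples concern the theorem, which places no restriction on the choice of regions. They do not address the regions selected by BLW's GLEAM algorithm or its reported experimental performance.

## 6. CONCLUSION

For $f\in H^2$, the error reduction theorem of BLW, understood as a statement about their AMISE expression, follows from one calculation in $L^2$ and one substitution. The same calculation shows that the expression describes pooled labels. For fixed regions at whose endpoints the density vanishes smoothly, the true comparison is (9), which weighs each region by its own curvature.

## REFERENCES

A. P. Boedihardjo, C.-T. Lu, and B. Wang. 2014. A framework for exploiting local information to enhance density estimation of data streams. *ACM Transactions on Knowledge Discovery from Data* 9, 1, Article 2.

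R. Breunig. 2005. Nonparametric density estimation for stratified samples. Working Papers in Economics and Econometrics 459, Australian National University.

N. Chia and J. Nakano. 2008. M-decomposability, elliptical unimodal densities, and applications to clustering and kernel density estimation. arXiv:0802.1669.

A. Kabgani and E. Lotfian. 2026. Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550.

D. J. Marchette, C. E. Priebe, G. W. Rogers, and J. L. Solka. 1996. Filtered kernel density estimation. *Computational Statistics* 11, 95–112.

E. Parzen. 1962. On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33, 1065–1076.

M. Rosenblatt. 1956. Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics* 27, 832–837.

S. R. Sain and D. W. Scott. 1996. On locally adaptive density estimation. *Journal of the American Statistical Association* 91, 1525–1534.

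D. W. Scott. 1992. *Multivariate Density Estimation*. Wiley, New York.

A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer, New York.
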